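# Worst-Case Fluctuations in the Chaotic-Cavity Optical MIMO Channel and the Limits of its Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chaotic-cavity model describes an $N$-mode fiber by a line-of-sight matrix, Gaussian crosstalk of strength $\gamma$, and mode-dependent loss. We determine how large the fluctuations of its mutual information can be, and how accurate their replica description can be. Let $\eta>0$ be a lower bound on the modal losses and $\rho$ the signal strength. For $N\ge\gamma^2/\eta^2$, the worst-case variance over all line-of-sight and loss matrices is $\frac43\log(1+\min(\rho,\gamma^2)/\eta^2)$, up to an absolute additive constant. The extremal fiber has two groups of modes whose spectral gap is just closed by the crosstalk. We also prove that the replica Gaussian law is always within $O(\gamma^2/(N\eta^2))$ of the true law in Wasserstein distance. When this ratio is at most one, no Gaussian law achieves a smaller order in the worst case. The approximation is therefore uniformly valid exactly when $\eta\gg\gamma/\sqrt N$.

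## I. Introduction

A fiber that carries many spatial modes mixes them at random and attenuates them unequally. The rate it supports is thus a random variable, and a link must run below the mean rate by a margin that the fluctuations dictate. It matters how large these fluctuations can be, and when a Gaussian law describes them.

Karadimitrakis, Moustakas, Hafermann and Mueller [1] modeled such a fiber as a chaotic cavity with crosstalk and mode-dependent loss (MDL). They obtained the mean and variance of the mutual information by the replica method of [2]. Their derivation has no error bound, and it leaves the variance as a combination of three determinants at an implicit saddle point.

Rigorous Gaussian limits are known for wireless channels [3] and for the Jacobi fiber model [4]. The closest results concern linear eigenvalue statistics. Logarithmic growth of the variance is known for the regularized determinant of the Gaussian unitary ensemble (GUE) [5]. Li, Schnelli and Xu [6] treat deformed Wigner matrices in the bulk and at regular edges, and Riabov [7] treats cusps. These works reach scales finer than $N^{-1/2}$, but under regularity assumptions on the spectrum. They do not cover MDL, under which the mutual information is no longer a function of the eigenvalues of the Hamiltonian. The estimates of [8], [9] need no such regularity. The resolvent bound of [9] has order $N^{-2}\eta^{-5}$, with a constant that depends on the norms of the deterministic matrices.

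In this paper we give two lower bounds, each with a matching upper bound. The first shows that a line of sight can raise the coefficient of the logarithm in the variance from $1$ to $4/3$. It uses the gap-closing spectrum of Brézin and Hikami [10], whose cube-root singularity is the worst allowed by Biane's regularity theory [11]. The main work is to show that, for $N\ge\gamma^2/\eta^2$, no line of sight and no MDL can do worse at any signal strength. The second lower bound fixes the best possible uniform accuracy of a Gaussian approximation. Its upper bound rests on a resolvent estimate of order $N^{-2}\eta^{-3}$ for linear pencils.

Section II describes the channel and states the results. Section III proves the upper bounds, Section IV constructs the extremal channels, and Section V concludes.

### A. Notation

*1) Matrices.* We write $\operatorname{Re}X=(X+X^\dagger)/2$. For a $d\times d$ block matrix, $\operatorname{tr}$ is the sum of the diagonal blocks and $\operatorname{Tr}$ is the full trace. Tensor factors equal to the identity are omitted. Logarithms are natural, and $C$, $c>0$ and $O(1)$ involve only absolute constants.

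*2) Free variables.* We use a tracial von Neumann algebra containing the $N\times N$ matrices, on which its trace is $\tau=\operatorname{Tr}/N$. It also contains standard semicircular elements $S_0,S_1,\dots$, free from each other and from the matrices. For a block matrix $X$ over this algebra, $\langle X\rangle$ is obtained by applying $\tau$ to each block, and $\|X\|_2^2=\operatorname{tr}\langle X^\dagger X\rangle$.

## II. Channel Description

Let $H=H_0+\gamma G$, where $G$ has the GUE density proportional to $e^{-N\operatorname{Tr}G^2/2}$. The matrices $H_0$ and $\Gamma\succeq\eta I$ are deterministic and Hermitian, and $\gamma,\eta,\rho>0$. We do not assume that $H_0$ and $\Gamma$ commute. We take [1, Eq. (16)] as the definition of the model:
$$
\mathcal I=\log\det(H^2+F_1)-\log\det(H^2+F_2),\qquad F_1=\Gamma^2+\rho,\quad F_2=\Gamma^2 .
$$

Put
$$
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_j(h)=\begin{pmatrix}F_j&ih\\ ih&1\end{pmatrix},
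$$
so that $\det A_j(H)=\det(H^2+F_j)$. The saddle-point equations of [1] take the form
$$
M_j=(A_j(H_0)+\gamma^2Jm_jJ)^{-1},\qquad m_j=\langle M_j\rangle,\qquad \operatorname{Re}m_j\succ0 .
$$
They have a unique solution by Identity 1 (Appendix A). Define
$$
\Phi_j=\log\det M_j^{-1}-\tfrac12N\gamma^2\operatorname{tr}(m_jJm_jJ),\qquad
\Sigma_{jk}(y)=y+\gamma^2J\langle M_jyM_k\rangle J .
$$
Here $\Sigma_{jk}$ acts on $2\times2$ matrices $y$. It is the replica Hessian, normalized to be the identity at $\gamma=0$. The replica mean and variance are
$$
\mu=\Phi_1-\Phi_2,\qquad \sigma^2=-\log\det\Sigma_{11}-\log\det\Sigma_{22}+2\log\det\Sigma_{12}. \tag{1}
$$

### A. Statement of Problem

We ask for the worst case over $H_0$ and $\Gamma$. The answers involve two ratios,
$$
\Lambda=\frac{\min(\rho,\gamma^2)}{\eta^2},\qquad \theta=\frac{\gamma^2}{N\eta^2}.
$$

**Theorem 1.** *For all parameters,*
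$$
\sigma^2\le\tfrac43\log(1+\Lambda)+51. \tag{2}
$$
*For even $N$, $\Gamma=\eta I$ and $H_0=\gamma\operatorname{diag}(1,-1,\dots,1,-1)$, we have $\sigma^2=\frac43\log(1+\Lambda)+O(1)$. Moreover, whenever $\theta\le1$,*
$$
\sup_{H_0,\ \Gamma\succeq\eta I}\operatorname{Var}\mathcal I=\tfrac43\log(1+\Lambda)+O(1). \tag{3}
$$

Let $W_2$ be the quadratic Wasserstein distance, applied to $\mathcal I$ in nats without rescaling.

**Theorem 2.** *For all parameters,*
$$
|\mathbb E\mathcal I-\mu|\le16\theta,\qquad |\operatorname{Var}\mathcal I-\sigma^2|\le C\theta^2,\qquad W_2\big(\mathcal I,\mathcal N(\mu,\sigma^2)\big)\le C\theta. \tag{4}
$$
*Conversely, let $\theta\le1$, $\rho\ge\eta^2$ and $\Gamma=\eta I$. For some diagonal $H_0$, every Gaussian law is at $W_2$-distance at least $c\theta$ from $\mathcal I$.*

When $\theta>1$, the converse still applies to $\Gamma=\gamma N^{-1/2}I\succeq\eta I$ and $\rho=\gamma^2/N$. Hence the error tends to zero uniformly in $H_0$, $\Gamma\succeq\eta I$ and $\rho$ if and only if $\theta\to0$.

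## III. Analysis

We switch on the crosstalk gradually and follow the saddle point. This is a form of the method of characteristics; see, for example, [12].

### A. Saddle-Point Analysis

Put $T=\gamma^2$. Let $\mathcal B$ be the algebra generated by the matrices and $S_0$, with trace-preserving conditional expectation $E_{\mathcal B}$. For self-adjoint $h\in\mathcal B$ and $s\ge0$, define
$$
M_j(s,h)=E_{\mathcal B}\big[A_j(h+\sqrt s\,S_1)^{-1}\big],\qquad K_j(s,h)=i\operatorname{tr}\big(JM_j(s,h)\big),\qquad K=K_1-K_2 .
$$
By Identity 1, $M_j(T,H_0)$ is the saddle point of Section II. Also, $K(0,H)$ is the gradient of $\mathcal I$.

In Sections III-A and III-B these objects are evaluated at
$$
h_s=H_0+\sqrt{T-s}\,S_0,\qquad 0\le s\le T .
$$
The joint law of $h_s+\sqrt sS_1$ with the matrices does not depend on $s$. Therefore neither does
$$
m_j=\langle M_j\rangle=\begin{pmatrix}g_j&-i\chi_j\\-i\chi_j&\ell_j\end{pmatrix}.
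$$
Here $g_j,\chi_j,\ell_j$ are the traces of $(h_0^2+F_j)^{-1}$ multiplied by $1,h_0,F_j$, respectively. Since $\ell_j=1-\tau(h_0(h_0^2+F_j)^{-1}h_0)$, monotonicity of the inverse gives
$$
g_1\le g_2,\qquad \ell_2\le\ell_1\le\ell_2+\rho g_1,\qquad \ell_1\ge\rho g_1,\qquad \ell_2\ge\eta^2g_2. \tag{5}
$$

Set
$$
a_j=1+sg_j,\quad w_j=a_js\ell_j,\quad x_j=h_s-s\chi_j,\quad Z_j=x_j^2+a_jF_j+w_j,\quad Q_j=Z_j^{-1}.
$$
Identity 1 and block inversion give
$$
M_j=\begin{pmatrix}F_j+s\ell_j&ix_j\\ix_j&a_j\end{pmatrix}^{-1}=\begin{pmatrix}a_jQ_j&-iQ_jx_j\\-ix_jQ_j&Y_j\end{pmatrix},\qquad Y_j=\frac{1-x_jQ_jx_j}{a_j}.
$$
Note that $0\preceq Y_j\preceq1/a_j$. Comparison with $m_j$ yields
$$
\tau(Q_j)=g_j/a_j,\qquad \tau(Y_j)=\ell_j,\qquad \tau(F_jQ_j)=\ell_j/a_j. \tag{6}
$$
We have $K_j=Q_jx_j+x_jQ_j$ and $Q_jx_j^2Q_j\preceq Q_j$. Hence
$$
\tfrac14\|K_j\|_2^2\le\|Q_jx_j\|_2^2\le g_j/a_j\le\min(g_j,1/s). \tag{7}
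$$

*Rescaling.* For $r>0$ let $P=\operatorname{diag}(r^{-1/2},r^{1/2})$, so that $PJP=J$. Replacing $A_j$ by $PA_jP$ changes its real part to $\operatorname{diag}(F_j/r,r)$ and changes $M_j$ to $P^{-1}M_jP^{-1}$. It preserves $K_j$, $\Phi_j$ and $\det\Sigma_{jk}$, even if $r$ depends on $j$.

Define $\Sigma_{jk}^s(y)=y+sJ\langle M_jyM_k\rangle J$ and $V_{jk}(s)=-\log\det\Sigma^s_{jk}$.

**Lemma 1.** *We have $V_{jk}(s)=\int_0^s\tau(K_jK_k)\,ds'$. In particular, $\sigma^2=\int_0^T\|K\|_2^2\,ds$.*

*Proof.* Write $\mathcal D_s(y)=\langle M_jyM_k\rangle$ and $\mathcal J(y)=JyJ$. For small $y$, apply Identity 1 with coefficient $J\oplus J$ to
$$
\begin{pmatrix}A_j(h_s)&y\\0&A_k(h_s)\end{pmatrix}.
$$
The upper right corner of the corresponding $m$ is $-\mathcal D_0(y)$. The identity therefore gives $\mathcal D_0=\mathcal D_s(1-s\mathcal J\mathcal D_0)$, and so
$$
\Sigma_{jk}^s=1+s\mathcal J\mathcal D_s=(1-s\mathcal J\mathcal D_0)^{-1}.
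$$
Thus $V_{jk}'(s)$ is minus the trace of the linear map $\mathcal J\mathcal D_s$. That trace is $\tau(\operatorname{tr}(JM_j)\operatorname{tr}(M_kJ))=-\tau(K_jK_k)$. Finally, $V_{jk}(0)=0$. ∎

### B. Calculation of the Worst-Case Variance

The following bound is proved in Appendix B.

**Lemma 2.** *For $0<s\le T$, put $\epsilon=1/a_2$ and $\kappa=sw_2\tau(Q_2^2)$. Then $\det\Sigma^s_{22}\ge\epsilon^2(\epsilon+\kappa)^2$.*

We next show that $\epsilon$ and $\kappa$ cannot both be too small while $s$ is well below $1/g_1$.

**Lemma 3.** *If $0<s\le T$ and $sg_1\le1/16$, then $V_{22}(s)\le\frac43\log(1+\Lambda)+3$.*

*Proof.* If $a_2<2$, Lemma 2 gives $V_{22}\le4\log2<3$. Assume $a_2\ge2$, so that $s\tau(Q_2)\ge1/2$. Put
$$
\Delta=x_2-x_1=s(\chi_1-\chi_2),\qquad \beta=\rho+s(\ell_1-\ell_2).
$$
By (5), $0\le\beta\le a_1\rho$ and $a_1\le a_2$.

Apply $\tau$ to the $(1,2)$ block of $M_2-M_1=M_1(M_1^{-1}-M_2^{-1})M_2$. This gives
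$$
\frac\Delta s+\Delta a_1\tau(Q_1Y_2)=\Delta\,\tau(Q_1x_1Q_2x_2)-\beta a_1\tau(Q_1Q_2x_2)+(a_2-a_1)\tau(Q_1x_1Y_2).
$$
On the left, $\tau(Q_1Y_2)\ge0$. On the right we use (7) and the bounds
$$
\|a_1Q_1\|_2^2\le g_1/\rho,\qquad \|Y_2\|_2^2\le\ell_2/a_2 .
$$
These follow from (6), $Z_1\succeq a_1\rho$ and $Y_2\preceq1/a_2$. Cauchy–Schwarz yields
$$
|\Delta|\le\sqrt{sg_1}\,\big(|\Delta|+a_1\sqrt\rho+\sqrt{w_2}\big).
$$
Since $\sqrt{sg_1}\le1/4$, we obtain $2\Delta^2\le\frac49(a_1^2\rho+w_2)$. Using $x_1^2\preceq2x_2^2+2\Delta^2$ and $a_1\le17/16$,
$$
Z_1=x_1^2+a_1F_2+a_1(\beta+s\ell_2)\preceq2x_2^2+a_2F_2+\tfrac{13}9(w_2+a_1^2\rho)\preceq2(Z_2+\rho).
$$
Consequently $2Q_1\succeq(Z_2+\rho)^{-1}\succeq Q_2-\rho Q_2^2$, and
$$
\rho s\,\tau(Q_2^2)\ge s\tau(Q_2)-2s\tau(Q_1)\ge\tfrac38 .
$$

We also have $s\tau(Q_2^2)\ge s\tau(Q_2)^2\ge1/(4T)$. By (5), $w_2\ge\eta^2a_2(a_2-1)\ge\eta^2a_2^2/2$. Together these give $\kappa\ge a_2^2/(8\Lambda)$. The arithmetic–geometric mean inequality now shows that
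$$
\epsilon(\epsilon+\kappa)\ge\frac1{a_2^2}+\frac{a_2}{8\Lambda}\ge3(16\Lambda)^{-2/3}.
$$
By Lemma 2, $V_{22}\le\frac43\log(16\Lambda)-2\log3\le\frac43\log\Lambda+2$. ∎

For larger $s$, the two gradients nearly cancel.

**Lemma 4.** *For $0<s\le T$, we have $\|K\|_2^2\le16/(s^2g_1)$.*

*Proof.* Rescale $A_j$ with $r_j=\sqrt{\ell_j/g_j}$, and write $\tilde M_j$ for the rescaled $M_j$. With $v_j=r_jg_j$ and $D_j=\operatorname{diag}(F_j/r_j,r_j)$,
$$
\tilde M_j^{-1}=D_j+sv_j+iJx_j,\qquad \langle\tilde M_j\rangle=v_j-i\chi_jJ .
$$
Taking the trace of $\operatorname{Re}\tilde M_j=\tilde M_j^\dagger(D_j+sv_j)\tilde M_j$ gives
$$
\|\tilde M_j\|_2^2\le2/s. \tag{8}
$$
The first row of $\tilde M_j$ is $(r_ja_jQ_j,-iQ_jx_j)$. From $Q_j^2\preceq Q_j/w_j$ and (6),
$$
\|\operatorname{diag}(F_j^{1/2},0)\tilde M_j\|_2^2\le\Big(\frac{r_j^2a_j^2}{w_j}+1\Big)\tau(F_jQ_j)\le\frac{2r_j^2}s. \tag{9}
$$

The matrix $v_1+v_2+i(\chi_1-\chi_2)J$ equals $\xi u$, where $u$ is a unitary commuting with $J$. By (5), the scalar $\xi$ satisfies $\xi\ge v_1+v_2\ge g_1(r_1+r_2)$. Averaging the identity $\tilde M_1^\dagger+\tilde M_2=\tilde M_1^\dagger(\tilde M_2^{-1}+(\tilde M_1^\dagger)^{-1})\tilde M_2$ gives
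$$
\xi u=\langle\tilde M_1^\dagger(D_1+D_2)\tilde M_2\rangle+s\xi\langle\tilde M_1^\dagger u\tilde M_2\rangle. \tag{10}
$$
Write
$$
D_1+D_2=(r_1^{-1}+r_2^{-1})\operatorname{diag}(F_2,0)+\operatorname{diag}(\rho/r_1,\ r_1+r_2).
$$
Here $F_2\preceq F_1$, and $\rho/r_1\le r_1$ by (5). So (8), (9) and Cauchy–Schwarz imply
$$
\big|\operatorname{tr}\langle(\tilde M_1u)^\dagger(D_1+D_2)\tilde M_2\rangle\big|\le4(r_1+r_2)/s .
$$
Multiply (10) by $u^\dagger$, take the trace, and use (8) again. We obtain
$$
s\|\tilde M_1u-u\tilde M_2\|_2^2\le4-2s\operatorname{Re}\operatorname{tr}\langle(\tilde M_1u)^\dagger u\tilde M_2\rangle\le\frac{8(r_1+r_2)}{s\xi}\le\frac8{sg_1}.
$$
Finally, $K=i\operatorname{tr}(J(u^\dagger\tilde M_1u-\tilde M_2))$, and $\|\operatorname{tr}(JX)\|_2^2\le2\|X\|_2^2$ for every $X$. ∎

*Proof of (2).* Let $s_1=\min(T,1/g_1)$ and $s_*=\min(T,1/(16g_1))$. By Lemma 4, the interval $[s_1,T]$ contributes at most $16$ to the integral for $\sigma^2$. On $[0,s_1]$, (7) gives
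$$
\|K\|_2^2\le\|K_2\|_2^2+8\sqrt{g_1/s}+4g_1 .
$$
The last two terms integrate to at most $20$. The first integrates to at most $V_{22}(s_*)+4\log16$, by Lemma 1 and (7). Lemma 3 and $3+4\log16+36<51$ finish the proof. ∎

### C. Calculation of the Finite-$N$ Error

Let $J_k$ be finitely many Hermitian $d\times d$ matrices. Put $\mathcal S(m)=\sum_kJ_kmJ_k$ and $\nu=\sum_k\operatorname{tr}J_k^2$. For a $dN\times dN$ matrix $A$ with $\operatorname{Re}A\succeq\eta$, let $M(s,A)$ and $m(s,A)$ be given by Identity 1. Define
$$
\Phi(s,A)=\log\det(A+s\mathcal S(m))-\tfrac12Ns\operatorname{tr}(m\mathcal S(m)),
$$
where $\log\det$ is the trace of the principal logarithm. This function is smooth in $s\ge0$ and holomorphic in $A$.

Let $B_{k,t}$ be independent Hermitian Brownian motions, each distributed as $\sqrt t\,G$ at time $t$. Set $X_t=\sum_kJ_k\otimes B_{k,t}$ and $A_t=A+iX_t$.

**Lemma 5.** *For any $T>0$, almost surely,*
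$$
\log\det A_T=\Phi(T,A)+i\int_0^T\operatorname{Tr}\big(M(T-t,A_t)\,dX_t\big)+\mathcal E,\qquad |\mathcal E|\le\frac{d^2\nu T}{N\eta^2}. \tag{11}
$$
*Each entry of $\mathbb E\langle A_T^{-1}\rangle-m(T,A)$ has modulus at most $8d^2\nu T/(N^2\eta^3)$.*

*Proof.* The expression defining $\Phi$ is stationary in $m$. Hence
$$
D_A\Phi[W]=\operatorname{Tr}(MW),\qquad \partial_s\Phi=\tfrac12N\operatorname{tr}(m\mathcal S(m)).
$$
Let $\mathcal L=D_AM$. With $R$ as in Identity 1, $\mathcal L(W)$ is the conditional expectation of $-RWR$. Thus $\|\mathcal L\|\le\eta^{-2}$ as an operator on the Hilbert–Schmidt space. Differentiating the saddle-point equation gives a second expression,
$$
\mathcal L(W)=-MWM+\mathcal L_1(W),\qquad \mathcal L_1(W)=-sM\mathcal S(D_Am[W])M .
$$
The map $\mathcal L_1$ has rank at most $d^2$ and norm at most $2\eta^{-2}$. Its trace norm is therefore at most $2d^2\eta^{-2}$.

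Let $E_\alpha$ be an orthonormal basis of the Hermitian matrices, and put $W_{k\alpha}=J_k\otimes E_\alpha$. By Itô's formula, the drift of $\Phi(T-t,A_t)$ is
$$
-\partial_s\Phi+\frac1{2N}\sum_{k,\alpha}\operatorname{Tr}(MW_{k\alpha}MW_{k\alpha})-\frac1{2N}\sum_{k,\alpha}\operatorname{Tr}\big(\mathcal L_1(W_{k\alpha})W_{k\alpha}\big).
$$
The first two terms cancel, because $\sum W_{k\alpha}MW_{k\alpha}=N\mathcal S(m)$. For fixed $k$, the $W_{k\alpha}$ are orthogonal with squared norm $\operatorname{tr}J_k^2$. So the third term has modulus at most $d^2\nu/(N\eta^2)$. This proves (11).

Now take expectations in (11), with $A$ replaced by $A+zE$, where $E$ is a $d\times d$ matrix unit and $|z|\le\eta/2$. Cauchy's estimate for the derivative at $z=0$ gives the last claim. ∎

*Proof of (4).* Rescale with $r=\eta$, so that $\operatorname{Re}A_j\succeq\eta$.

*1) Mean.* Apply (11) to both determinants, with $d=\nu=2$, $T=\gamma^2$ and $H_t=H_0+B_t$. Then
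$$
\mathcal I=\mu+\int_0^T\operatorname{Tr}\big(K(T-t,H_t)\,dB_t\big)+\mathcal E,\qquad|\mathcal E|\le16\theta. \tag{12}
$$
The integrand is bounded, so the first bound follows.

*2) Variance.* By Identity 3,
$$
\operatorname{Var}\mathcal I=\int_0^T\mathbb E\,\tau\big(K(0,H')K(0,H'')\big)\,ds .
$$
Here $H'=H_0+\sqrt{T-s}\,G_0+\sqrt s\,G_1$ and $H''=H_0+\sqrt{T-s}\,G_0+\sqrt s\,G_2$, with independent GUE matrices $G_k$.

The integrand is a signed sum of sixteen terms $\mathbb E\tau\big((A_j(H')^{-1})_{ab}(A_k(H'')^{-1})_{a'b'}\big)$. The product inside is $-1/\eta$ times the $(a,2+b')$ block of the inverse of
$$
\begin{pmatrix}A_j(H')&\eta E_{ba'}\\0&A_k(H'')\end{pmatrix},
$$
where $E_{ba'}$ is a $2\times2$ matrix unit. This matrix has real part at least $\eta/2$. It has the form treated in Lemma 5, with $d=4$, time horizon $1$ and $\nu=4\gamma^2$.

Replacing each $G_k$ by $S_k$ therefore changes the integrand by at most $C\gamma^2/(N^2\eta^4)$. By Identity 2, the new integrand is $\|K(s,h_s)\|_2^2$. Lemma 1 gives the second bound.

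*3) Distribution.* We embed a Gaussian in the martingale, as in [13]; compare the second-order Poincaré inequalities of [14]. Put $\psi_t=\|K(T-t,H_t)\|_2$. The stochastic integral in (12) equals $\int_0^T\psi_t\,db_t$ for a standard Brownian motion $b$, on an enlarged space if necessary.

The bound $\|\mathcal L\|\le\eta^{-2}$ implies
$$
\|K(s,h)-K(s,h')\|_2\le4\eta^{-2}\|h-h'\|_2 .
$$
The Gaussian Poincaré inequality then gives $\operatorname{Var}\psi_t\le16t/(N^2\eta^4)$. The variable $\mathcal Z=\int_0^T(\mathbb E\psi_t)\,db_t$ is centered Gaussian, and Itô's isometry gives
$$
\|\mathcal I-\mu-\mathcal Z\|_{L^2}\le(16+\sqrt8)\,\theta .
$$
By this bound and step 2, the standard deviation of $\mathcal Z$ is within $C\theta$ of $\sigma$. The third bound follows. ∎

## IV. Extremal Channels

### A. Two Groups of Modes

We complete the proof of Theorem 1. By scaling, take $\gamma=1$. Let $N$ be even, $\Gamma=\eta I$ and $H_0=\operatorname{diag}(1,-1,\dots,1,-1)$. Put $\eta_1^2=\eta^2+\rho$ and $\eta_2=\eta$.

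After rescaling with $r=\eta_j$, the saddle point is $(z_j+iJH_0)^{-1}$, where $z_j>0$ solves
$$
z_j=\eta_j+\frac{z_j}{1+z_j^2}.
$$
In terms of $t_j=z_j^2/(1+z_j^2)$, this reads $t_j^3=\eta_j^2(1-t_j)$. Hence $t_1>t_2$, and
$$
\tfrac18\min(1,\eta_j^2)\le t_j^3\le\min(1,\eta_j^2). \tag{13}
$$
In a basis that diagonalizes $J$, the matrix units are eigenvectors of $\Sigma_{jk}$. The eigenvalues, each of multiplicity two, are
$$
n_{jk}\pm\frac{z_jz_k}{(1+z_j^2)(1+z_k^2)},\qquad n_{jk}=1-(1-t_j)(1-t_k).
$$
The fraction is at most $n_{jk}/2$, and $n_{jk}$ lies between $\max(t_j,t_k)$ and twice this value. Thus $\log\det\Sigma_{jk}=4\log\max(t_j,t_k)+O(1)$. By (1) and (13),
$$
\sigma^2=4\log\frac{t_1}{t_2}+O(1)=\frac43\log\frac{\min(1,\eta^2+\rho)}{\min(1,\eta^2)}+O(1)=\frac43\log(1+\Lambda)+O(1).
$$

Together with (2) and (4), this proves (3) for even $N$. For odd $N\ge3$, send one diagonal entry of $H_0$ to infinity. By bounded convergence, the limit is the channel with $N-1$ modes and with $\gamma^2$ replaced by $\gamma^2(N-1)/N$. This preserves $\theta$ and changes $\Lambda$ by a factor of at most $3/2$. For $N=1$, the condition $\theta\le1$ forces $\Lambda\le1$, and the lower bound is trivial. ∎

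For comparison, take $H_0=0$ and $\Gamma=\eta I$. Then $z_j=\eta_j+1/z_j$ and $\det\Sigma_{jk}=(1-z_j^{-2}z_k^{-2})^2$. The quantity $1-z_j^{-2}=\eta_j/z_j$ is comparable to $\min(1,\eta_j)$, so $\sigma^2=\log(1+\Lambda)+O(1)$. The two-group line of sight thus increases the leading term by one third.

### B. One Resonant Mode

We prove the converse in Theorem 2. Take $\Gamma=\eta I$ and $H_0=\operatorname{diag}(0,L,\dots,L)$, and let $L\to\infty$. One eigenvalue of $H$ tends to $\gamma G_{11}$ and the others diverge.

Put $\zeta=\sqrt N\,G_{11}$, a standard Gaussian, and $\alpha=\eta^2/(\eta^2+\rho)\le1/2$. Bounded convergence gives, in $L^2$,
$$
\mathcal I\to\log\frac1\alpha-\theta\,\Xi_{\theta,\alpha},\qquad \Xi_{\theta,\alpha}=\frac1\theta\log\frac{1+\theta\zeta^2}{1+\alpha\theta\zeta^2}.
$$
Set $\Xi_{0,\alpha}=(1-\alpha)\zeta^2$. Since $0\le\Xi_{\theta,\alpha}\le\zeta^2$, this family is $L^2$-continuous on $[0,1]\times[0,\frac12]$.

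Each member is nonnegative and nonconstant, so none is Gaussian. The Gaussian laws, including point masses, form a $W_2$-closed set. By compactness, the family stays at distance at least some absolute $2c>0$ from that set. For large $L$, the distance of $\mathcal I$ from every Gaussian law is therefore at least $c\theta$. ∎

The failure at $\theta=1$ also occurs with a bounded line of sight. Take $\Gamma=\eta I$, $\rho=\eta^2=\gamma^2/N$ and $H_0=-\frac\gamma2\operatorname{diag}(1,5,\dots,5)$. By Péché [15], for a rank-one perturbation of $G$ of strength $2$, the largest eigenvalue $\lambda$ satisfies $\sqrt N(\lambda-\frac52)\Rightarrow\mathcal N(0,\frac34)$. By interlacing, the other eigenvalues of $H$ stay below $-\gamma/2+o(1)$, and their contribution to $\mathcal I$ tends to a constant. So $\mathcal I$ converges in law to a constant plus $\log(1+(1+\frac34\zeta^2)^{-1})$, which is not Gaussian.

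## V. Conclusions

The replica formulas of [1] hold for every line of sight and every MDL profile with losses at least $\eta$, with error $O(\theta)$. For $\theta\le1$, no choice of mean and variance improves this order in the worst case. In the same range, the worst-case variance is $\frac43\log(1+\Lambda)+O(1)$, and unequal losses cannot increase it beyond this value.

The bound (2) on the replica variance holds for every $N$. For $\theta>1$, our bound on the true variance carries the additional term $C\theta^2$, and we have not determined the worst case there.

## Appendix A: Identities

Identities 1 and 2 are standard; see [16] and [17, Chs. 9–10].

**Identity 1.** Let the semicircular elements $S_k$ be free from a von Neumann subalgebra $\mathcal C$. Let $A$ be a $d\times d$ matrix over $\mathcal C$ with $\operatorname{Re}A\succeq\eta>0$, and let the $J_k$ be Hermitian $d\times d$ matrices. Put
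$$
R=\Big(A+i\sqrt s\sum_kJ_k\otimes S_k\Big)^{-1},\qquad M=E_{\mathcal C}R,\qquad m=\langle R\rangle .
$$
Then $\|R\|\le1/\eta$ and
$$
M=\Big(A+s\sum_kJ_kmJ_k\Big)^{-1}.
$$
The matrix $m$ is the only solution of this equation and $m=\langle M\rangle$ with $\operatorname{Re}m\succ0$.

**Identity 2.** If $X$ lies in the algebra generated by $\mathcal B$ and $S_1$, and $X'$ in that generated by $\mathcal B$ and $S_2$, then $\tau(XX')=\tau(E_{\mathcal B}X\,E_{\mathcal B}X')$.

**Identity 3.** Let $f$ be a smooth real function on Hermitian matrices with bounded gradient, and let $H',H''$ be as in Section III-C. Then
$$
\operatorname{Var}f(H)=\int_0^T\mathbb E\,\tau\big(\nabla f(H')\nabla f(H'')\big)\,ds .
$$
This is Itô's isometry for the martingale $\mathbb E[f(H_T)\mid H_t]$.

## Appendix B: The Hessian Matrix

We prove Lemma 2, dropping the index $2$. Parametrize a shift of $A(h_s)$ by
$$
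\omega=\begin{pmatrix}b&-i(p+q)\\-i(p-q)&a-1\end{pmatrix},
$$
and consider the action
$$
\phi=s\,\tau\log\big((h_s-p)^2-q^2+a(F+b)\big)-b(a-1)+p^2+q^2 .
$$
Its polynomial part is $-\frac12\operatorname{tr}(\omega J\omega J)$. By block inversion, the differential of its first term is $s\operatorname{tr}\langle(A(h_s)+\omega)^{-1}d\omega\rangle$.

Hence $\omega=sJmJ$ is a critical point, and the Hessian there is the bilinear form
$$
(y,y')\mapsto-\operatorname{tr}\big(yJ\Sigma^s(y')J\big).
$$
In the coordinates $(a,b,p,q)$, the polynomial part alone has Hessian determinant $-4$. Therefore $\det\Sigma^s=-\frac14\det\operatorname{Hess}\phi$.

Change variables to $\lambda=\log a$ and $w=ab$. The Jacobian is one, so the Hessian determinant at the critical point is unchanged. Now
$$
\phi=s\,\tau\log\big((h_s-p)^2-q^2+e^\lambda F+w\big)-w(1-e^{-\lambda})+p^2+q^2 .
$$
Write $U=aF$ and $[X,X']=s\tau(QXQX')$. This form is nonnegative when $X,X'\succeq0$, and $[1,1]=\kappa/w$.

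At the critical point $q=0$, and the $q$ direction decouples with $\phi_{qq}=2-2s\tau(Q)=2\epsilon$. In the variables $(\lambda,p,w)$ the Hessian is
$$
\begin{pmatrix}\Pi&f\\f^{\mathsf T}&-\kappa/w\end{pmatrix},
$$
where
$$
\Pi=\begin{pmatrix}w\epsilon+[U,x^2+w]&2[U,x]\\2[U,x]&2+2s\tau(Q)-4[x,x]\end{pmatrix},\qquad f=\begin{pmatrix}-\epsilon-[U,1]\\2[x,1]\end{pmatrix}.
$$

Cauchy–Schwarz gives $[x,x]\le[x^2,1]=s\tau(Q)-[U,1]-\kappa$. Hence $\Pi_{22}\ge2\epsilon+4\kappa+4[U,1]$. For real $\alpha_1,\alpha_2$,
$$
\alpha_1^2[U,x^2]+4\alpha_1\alpha_2[U,x]+4\alpha_2^2[U,1]=[U,(\alpha_1x+2\alpha_2)^2]\ge0 .
$$
It follows that $\Pi\succeq\operatorname{diag}(w\epsilon,\,2\epsilon+4\kappa)$.

The adjugate preserves order on symmetric $2\times2$ matrices, and $|f_1|\ge\epsilon$. Therefore
$$
\det\Sigma^s=\frac\epsilon2\Big(\frac\kappa w\det\Pi+f^{\mathsf T}\operatorname{adj}(\Pi)f\Big)\ge\frac\epsilon2(2\epsilon+4\kappa)(\kappa\epsilon+\epsilon^2)\ge\epsilon^2(\epsilon+\kappa)^2 .\qquad∎
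$$
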